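\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\wf}{w^{\mathrm{free}}}
\newcommand{\wo}{w^{\mathrm{ord}}}

\title{The Capacity of a Cloud with Job Scanning\\ against Attacks of Limited Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cloud model of Abdulazeez, Kowalski, Wong and Garncarek, a scheduler may spend one time slot on a job to learn whether it is malicious. Their capacity region treats jobs as malicious independently of each other. We ask how much capacity is guaranteed when the attack has the same rates but less entropy.

We consider attacks generated by finite hidden Markov chains whose law the scheduler knows, and determine the worst-case capacity region up to its boundary. It is achieved by forming batches and scanning the most suspicious job first. We also determine the region for schedulers that decide in order of arrival, provided that in each class of jobs of length $L$ at least a fraction $1/L$ is malicious. Under that condition the second region is strictly smaller whenever the entropy is positive but low enough to be exploited. The two answers are governed by the area under one explicit curve and by the largest rectangle under it. The matching attacks are unions of layers of random codes.

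As a by-product we find the leading constant in the bound of Helmbold, Littlestone and Long for apple tasting with $e^{rT}$ hypotheses and $T$ trials, as $T\to\infty$ and then $r\to0$.
\end{abstract}

\section{Introduction}

A cloud that receives both genuine and malicious requests can lose time in two ways. It may execute a malicious job, or it may scan a job that turns out to be genuine. Abdulazeez, Kowalski, Wong and Garncarek~\cite{AKWG} balance these losses in a model where a scan takes one time slot. They scan the jobs of a given type and length $L$ exactly when more than a fraction $1/L$ of them is malicious. Their algorithm RobustMaxWork combines this rule with MaxWeight scheduling.

The rule is best possible when the result of one scan says nothing about other jobs. That costs the attacker a fresh coin toss per job. If the attack comes in bursts, follows a timetable or is expanded from a short seed, then a scan also tells the scheduler where to look next. The rates no longer determine the capacity, and the order of the scans may matter even among jobs of the same type and length.

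We therefore ask: \emph{how much capacity does a cloud gain from a bound on the entropy of the attack, and how much of that gain requires scanning out of order?} An entropy bound is useful because every scan with an uncertain result uses up some of the attacker's randomness. However, the scheduler pays for each such scan and learns nothing from the jobs it skips. The attacker can exploit this by revealing its randomness gradually, so that further scanning only just pays for itself.

Section~\ref{sec:model} gives the model. The algorithm and its analysis are in Sections~\ref{sec:alg} and~\ref{sec:analysis}, and the matching attacks are in Section~\ref{sec:region}. Section~\ref{sec:compare} compares the scanning strategies and Section~\ref{sec:concl} concludes.

\subsection{Related Work}

The model of~\cite{AKWG} builds on the cloud model of~\cite{MSY} and on the MaxWeight algorithm of~\cite{TE}. Our stability proof is a routine multi-step version of their drift argument. Paying for a test that may shorten a job is also studied in scheduling with testing~\cite{DEMM,Roz}, mainly through competitive ratios.

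Scanning a single batch is an instance of \emph{apple tasting}, introduced by Helmbold, Littlestone and Long~\cite{HLL}; see also~\cite{RSRT,CM}. For $T$ trials, $N$ hypotheses with $T\le N<2^{T/2}$, and an oblivious adversary, they showed that the optimal expected number of mistakes is
\begin{equation}\label{eq:hll}
\Theta\Big(\sqrt{T\ln N\big/\ln(T/\ln N)}\Big).
\end{equation}
Devale, Phillips and Ramaswami~\cite{DPR} recently let the learner choose the order, and classified the possible growth rates. Their algorithm Prune-and-Eat queries the point that the most surviving hypotheses label positive. It makes at most $2\sqrt{dT\log T}+1$ mistakes for VC dimension $d$. Querying the most likely positive is also the one-step rule of Bayesian active search~\cite{GKXSM}. We do not claim greedy or threshold rules as new. The bounds above describe orders of growth, whereas a capacity region needs the exact cost per job.

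Bounding a player's payoff through the chain rule for entropy comes from repeated games with bounded entropy~\cite{NO,GV}. There the opponent sees every move for free and in a fixed order. Our attacks use the idea of superposition coding~\cite{Cover} and Wyner's soft covering~\cite{Wyner}. Lemma~\ref{lem:one} adapts the stronger soft-covering lemma of Goldfeld, Cuff and Permuter~\cite{GCP} to an adaptive observer, and follows their method of truncation, concentration and a union bound.

\subsection{Our Contributions}

All capacity results assume error-free scans and a hidden Markov attack whose law the scheduler knows. They leave the boundary of the region undecided.

\begin{itemize}
\item We determine the capacity region against the worst attack with given rates and a given entropy bound (Theorems~\ref{thm:stable} and~\ref{thm:converse}(a)). For independent labels the formula reduces to that of~\cite{AKWG}.
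\item We do the same for in-order schedulers, which include RobustMaxWork (Theorems~\ref{thm:stable} and~\ref{thm:converse}(b)). Here the converse assumes that every class is \emph{heavy}: at least a fraction $1/L$ of its jobs is malicious.
\item For heavy classes we quantify the value of reordering (Section~\ref{sec:compare}). As the entropy tends to zero, in-order scanning wastes $\sqrt2$ times as much. At distance $D$ below the critical entropy, reordering saves $\Theta(D/\ln(1/D))$ slots per genuine job, while in-order scanning saves $\Theta(D^2)$.
\item For $N=e^{rT}$, with $T\to\infty$ and then $r\to0$, we show that the constant in~\eqref{eq:hll} is $2\sqrt2$. It drops to $2$ if the learner chooses the order (Corollary~\ref{cor:apple}).
\end{itemize}

\section{Model}\label{sec:model}

\textbf{Servers and jobs.} As in~\cite{AKWG}, time is slotted, service is preemptive, and there are $J$ job types. The feasible configurations form a finite down-closed set $\cS\subset\mathbb Z_{\ge0}^J$ that contains the unit vectors. Its convex hull $\co(\cS)$ is compact and down-closed. Under configuration $N$, up to $N_j$ distinct jobs of type $j$ each receive one unit of execution or one scan.

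A \emph{class} $c$ consists of the jobs of one type and one length $L_c\ge2$. There are finitely many classes, with at least one of each type. We put $K_c=L_c-1$. The numbers of arrivals are i.i.d.\ across slots and have finite variance. The expected total lengths of the genuine and the malicious class-$c$ jobs arriving in a slot are $\lambda_c>0$ and $\kappa_c>0$. The class is \emph{heavy} if $K_c\kappa_c\ge\lambda_c$.

\textbf{Attacks.} The $i$-th job of a class has label $X_i=1$ if it is malicious and $X_i=0$ otherwise. In each class, $X_i$ is a function of the $i$-th state of a stationary irreducible finite Markov chain, with $\Pr[X_i=1]=\kappa_c/(\lambda_c+\kappa_c)$. The chains are independent of each other and of the numbers of arrivals. For a positive vector $\eta=(\eta_c)$, we speak of an \emph{$\eta$-attack} if in every class
\[
\lim_{b\to\infty}\frac{H(X_1,\dots,X_b)}{E[\#\{i\le b:X_i=0\}]}\le\eta_c .
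\]
Thus entropy is measured in nats per genuine job.

\textbf{Schedulers.} The scheduler knows the law of the attack and may use private coins. A scan reveals the label of the scanned job, and labels cannot be observed in any other way. A job leaves when it has been fully executed or a scan has shown it to be malicious.

A scheduler is \emph{in-order} if it marks each job ``scan'' or ``release'', treats the job accordingly, and obeys the following restriction. The mark of a job is a function of the labels of the earlier jobs of its class marked ``scan'', and of randomness independent of the labels of that class. Every scheduler that decides upon arrival whether to scan is in-order.

\textbf{Stability.} A scheduler is stable if the expected total length of the unfinished jobs stays bounded over time.

\textbf{Procedures and waste.} Consider a finite batch of jobs of one class, and drop the index $c$. A \emph{procedure} handles the jobs one at a time, in an order that it chooses adaptively. It either scans a job or \emph{releases} it for execution without a scan. It is \emph{in-order} if it handles the jobs in their given order. Its \emph{waste} is
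\[
W=E[\#\text{scanned genuine jobs}]+K\,E[\#\text{released malicious jobs}].
\]
Let $G$ and $M$ be the expected numbers of genuine and malicious jobs. The batch takes $LG+M+W$ slots on average. If class $c$ wastes $w_c$ slots per genuine job, the load on type $j$ is therefore
\begin{equation}\label{eq:load}
a_j(w)=\sum_{c\text{ of type }j}\Big(\lambda_c+\frac{\kappa_c+w_c\lambda_c}{L_c}\Big).
\end{equation}

\textbf{Notation.}
\begin{itemize}
\item A job that is malicious with probability $p$ has \emph{suspicion} $s=Kp/(1-p)$. This is the ratio of the immediate waste from releasing it to that from scanning it.
\item $\phi(s)=(1+\frac sK)\ln(1+\frac sK)-\frac sK\ln\frac sK$. This function is increasing and concave, with $\phi(0)=0$ and $\phi'(s)=\frac1K\ln(1+\frac Ks)$. For $p<1$ the binary entropy function satisfies
\begin{equation}\label{eq:h}
h(p)=(1-p)\,\phi(s).
\end{equation}
\item For $0\le w\le1$,
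\begin{equation}\label{eq:curves}
\Phi(w)=\int_0^1\frac{(w-s)^+}{1-s}\,d\phi(s),\qquad
\Psi(w)=\sup_{0\le s<1}\frac{(w-s)^+}{1-s}\,\phi(s).
\end{equation}
\end{itemize}
Plot $(w-s)^+/(1-s)$ against $\phi(s)$. Then $\Phi(w)$ is the area under this decreasing curve, and $\Psi(w)$ is the area of the largest rectangle under it. Hence $\Psi<\Phi$ on $(0,1)$. Both functions are continuous and convex, and increase strictly from $0$ to $\phi(1)$. We extend their inverses by the value $1$ beyond the \emph{critical entropy} $\phi(1)$. Finally, for each class we set
\[
\wf_c=\min\Big\{\frac{K_c\kappa_c}{\lambda_c},\ \Phi_c^{-1}(\eta_c)\Big\},\qquad
\wo_c=\min\Big\{\frac{K_c\kappa_c}{\lambda_c},\ \Psi_c^{-1}(\eta_c)\Big\}.
\]
Independent labels have entropy $\phi(K\kappa/\lambda)$. Since $\Psi\le\Phi\le\phi$, both values are then $\min\{K\kappa/\lambda,1\}$. This is the better of Scan-None and Scan-All, as in~\cite{AKWG}.

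\section{Main Algorithm}\label{sec:alg}

Algorithm BatchMaxWork cuts the jobs of each class into consecutive batches of size $b$. Each class is assigned one of the three procedures below. Suspicions are computed from the stationary law of a batch, conditioned on the scans made so far in that batch. The threshold $s$ lies in $(0,1]$.

\begin{itemize}
\item \textbf{Scan-None} releases every job.
\item \textbf{Sweep$(s)$} takes the jobs in order. It scans a job if its current suspicion is at least $s$, and releases it otherwise.
\item \textbf{Greedy$(s)$} repeatedly scans the most suspicious unscanned job, breaking ties by index. Once all remaining suspicions are below $s$, it releases the remaining jobs.
\end{itemize}

A batch is served by one virtual machine at a time. The machine first runs the procedure, and then executes the jobs not found to be malicious. Let $\tau_c$ be the expected number of slots this takes in class $c$. A batch is \emph{open} from the moment the algorithm opens it until it is finished. In every slot the algorithm does the following.

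\begin{enumerate}
\item Let $q_c$ count the class-$c$ jobs that have arrived but whose batch has not yet been opened. Set $Z_j=\sum_{c\text{ of type }j}q_c\tau_c/b$.
\item Choose $N\in\cS$ that maximizes $N\cdot Z$, with a fixed rule for ties.
\item For each type $j$, open fully arrived batches until at least $N_j$ are open or none is left. Take the classes in a fixed order, and the batches of a class in order of arrival.
\item For each type $j$, give one slot to each of the $N_j$ open batches that were opened first, or to all of them if there are fewer.
\end{enumerate}

If no class uses Greedy, BatchMaxWork is an in-order scheduler.

\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:stable}
Fix an $\eta$-attack and $\ep>0$.
\begin{enumerate}
\item[(a)] If $(1+\ep)a(\wf)\in\co(\cS)$, then BatchMaxWork is stable for some batch size and some choice of Greedy and Scan-None procedures.
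\item[(b)] If $(1+\ep)a(\wo)\in\co(\cS)$, then the same holds with Sweep and Scan-None procedures.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first holds for every finite batch, with no error term.

\begin{lemma}\label{lem:upper}
Let $X$ be any random label vector with $G>0$. The infimum over $s$ of the waste of Greedy$(s)$ is at most $G\,\Phi^{-1}(H(X)/G)$. For Sweep$(s)$ it is at most $G\,\Psi^{-1}(H(X)/G)$.
\end{lemma}

\begin{proof}
Consider either family. Let $W(s)$ be the waste at threshold $s$, and let $Gu(s)$ be the expected number of scanned genuine jobs. A job is released only when its conditional probability $p$ satisfies $Kp\le s(1-p)$. Hence
\[
W(s)\le Gu(s)+sG(1-u(s)).
\]
Put $w=\inf_sW(s)/G$. Then $w\le1$, and
\begin{equation}\label{eq:u}
u(s)\ge\frac{(w-s)^+}{1-s}\qquad(0<s<1).
\end{equation}

For any deterministic procedure, let $p_t$ and $s_t$ be the conditional probability and the suspicion of the $t$-th scanned job, just before its scan. The sequence of results is a function of $X$. The chain rule and~\eqref{eq:h} give
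\begin{equation}\label{eq:chain}
H(X)\ge E\sum_th(p_t)=E\sum_{t:\text{ scan $t$ finds a genuine job}}\phi(s_t).
\end{equation}
For Sweep$(s)$ we always have $s_t\ge s$, so $H(X)\ge Gu(s)\phi(s)$. With~\eqref{eq:u} this gives $H(X)\ge G\Psi(w)$.

For Greedy, apply~\eqref{eq:chain} to the greedy run that continues until all jobs are scanned. For every $s$, the scans of Greedy$(s)$ form a prefix of this one run, and $s_t\ge s$ throughout that prefix. Since $\phi(s_t)\ge\int_0^1\mathbf 1[s_t\ge s]\,d\phi(s)$, we obtain
\[
H(X)\ge G\int_0^1u(s)\,d\phi(s)\ge G\Phi(w).\qedhere
\]
\end{proof}

The last step is where reordering helps. The greedy runs are nested, so all thresholds are charged to the same supply of entropy.

\begin{lemma}\label{lem:drift}
Let $b$ be coprime to the periods of all the chains, and let the procedure of class $c$ have $W/G=w_c$. If $(1+\ep)a(w)\in\co(\cS)$ for some $\ep>0$, then BatchMaxWork is stable.
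\end{lemma}

\begin{proof}
The system is a countable Markov chain. Its state consists of the numbers $q_c$, the lists of open batches with their labels and progress, and the hidden state of each class at its first job outside the batches opened so far. Let $N_{\max}$ be the largest entry of a configuration. At most $N_{\max}$ batches of each type are open. So only finitely many states satisfy any given bound on $\|Z\|_1$, and the queue length is $O(\|Z\|_1+1)$.

Consider a window of $T$ slots that starts with weights $Z$ and ends with weights $Z'=Z+A-D$. Here $A$ comes from arrivals and $D$ from openings. We have $EA=Ta(w)$, while $D=O(T)$ always. Below, $C_T$ denotes constants that may depend on $T$ but not on the state.

The $b$-step chain of each class is irreducible. By the ergodic theorem and bounded convergence, uniformly over the hidden state,
\[
E\max_{k\le N_{\max}T}\big|(\text{time needed by the next $k$ class-$c$ batches})-k\tau_c\big|=o(T).
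\]
If $Z_j$ exceeds a large multiple of $T$, then type $j$ never runs out of batches in the window and uses all its $\sum_tN_j(t)$ slots. All but $O(1)$ of these go to batches opened in the window. Hence $ED_j\ge E\sum_tN_j(t)-o(T)$. For the other types, $Z_j\sum_tN_j(t)\le C_T$. Therefore
\[
Z\cdot ED\ge E\sum_tZ\cdot N(t)-o(T)\|Z\|_1-C_T .
\]
By the choice of $N(t)$,
\[
Z\cdot N(t)\ge\max_{N\in\cS}Z\cdot N-2N_{\max}\|Z(t)-Z\|_1,
\]
and the maximum is at least $(1+\ep)Z\cdot a(w)$. The arrivals have finite variance, so
\[
E\|Z'\|_2^2-\|Z\|_2^2\le C_T-2\ep T\,Z\cdot a(w)+o(T)\|Z\|_1 .
\]
All entries of $a(w)$ are positive. For a large fixed $T$, the right side is thus at most $-\|Z\|_1$ outside a finite set $\mathcal F$. Enlarge $\mathcal F$ to contain the possible initial states, in which the system is empty.

Now observe the system at multiples of $T$. By the drift bound, the sum of $\|Z\|_1$ over an excursion from $x\in\mathcal F$ until the next visit to $\mathcal F$ has a finite mean $m_x$. Splitting according to the last visit to $\mathcal F$ gives $E\|Z(kT)\|_1\le\sum_{x\in\mathcal F}m_x$ for all $k$. Between multiples of $T$ the mean changes by $O(T)$.
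\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take a large prime $b$. Scan-None has $W/G=K\kappa/\lambda$. By Lemma~\ref{lem:upper} and continuity, some Greedy$(s)$ has $W/G\le\Phi^{-1}(\eta)+o(1)$ as $b\to\infty$. Give each class the better of the two. The resulting vector $w$ satisfies $(1+\ep/2)a(w)\in\co(\cS)$ for large $b$, and Lemma~\ref{lem:drift} applies. Part (b) is the same with Sweep and $\Psi$.
\end{proof}

\section{Determining the worst-case capacity region}\label{sec:region}

\begin{theorem}\label{thm:converse}
Fix the arrival process, the rates $\lambda,\kappa$ and the vector $\eta$.
\begin{enumerate}
\item[(a)] If $a(\wf)\notin\co(\cS)$, there is an $\eta$-attack under which no scheduler is stable.
\item[(b)] If all classes are heavy and $a(\wo)\notin\co(\cS)$, there is an $\eta$-attack under which no in-order scheduler is stable.
\end{enumerate}
\end{theorem}

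We first build hard batches for a single class. Their set of malicious jobs is a union of layers, each drawn from its own list. A layer looks like independent noise until the procedure has scanned enough genuine jobs, and a longer list postpones that moment. We choose the list sizes so that discovering a layer saves no more than it costs.

Throughout this section $n\to\infty$, a batch has $O(n)$ jobs, and all other parameters are fixed. The symbol $\vee$ denotes coordinatewise OR. Two random vectors are \emph{indistinguishable} by a family of decision trees if the distributions of the leaf reached are at total variation distance $o(1)$, uniformly over the family.

\subsection{Layered attacks}

\begin{lemma}\label{lem:one}
Let $0\le s_i'\le s_i\le1$ take values in a fixed finite set, and put $d_i=\phi(s_i)-\phi(s_i')$. Let $Y$ and $U$ be independent vectors of independent bits, such that $Y_i$ has suspicion $s_i'$ and $Y_i\vee U_i$ has suspicion $s_i$. Fix $R\ge0$.

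There is a random vector $\tilde U$, independent of $Y$ and taking at most $e^{Rn+o(n)}$ values, with the following property. The vectors $Y\vee U$ and $Y\vee\tilde U$ are indistinguishable by the trees in which, on every branch, the coordinates answered $0$ have $\sum d_i\le Rn$.
\end{lemma}

\begin{proof}
Let $X=Y\vee U$. For a subcube $C$ with $P(C):=\Pr[X\in C]>0$, put
\[
\Lambda(C,u)=\frac{\Pr[Y\vee u\in C]}{P(C)},\qquad
\Lambda^*=\Lambda\,\mathbf 1[\Lambda\le B],\qquad B=e^{Rn+n^{2/3}}.
\]
Then $E\Lambda(C,U)=1$ and $E\Lambda^*(C,U)^2\le B$.

The mean of $k$ i.i.d.\ nonnegative variables with second moment at most $B$ falls below its expectation by more than $x$ with probability at most $e^{-kx^2/(2B)}$. This is the Chernoff bound obtained from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Draw a list of $k=\lceil n^4B\rceil$ copies of $U$, and take $x=1/n$. The failure probability is at most $e^{-n^2/2}$, and there are only $3^{O(n)}$ subcubes. So there is a list whose uniformly random entry $\tilde U$ satisfies
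\[
\Pr[Y\vee\tilde U\in C]\ge P(C)\big(E\Lambda^*(C,U)-1/n\big)\quad\text{for all such }C.
\]
The leaves of a tree are subcubes that partition the cube. Write $C(X)$ for the leaf containing $X$. The total variation distance is
\begin{equation}\label{eq:tv}
\sum_{\text{leaves }C}\big(P(C)-\Pr[Y\vee\tilde U\in C]\big)^+\le\frac1n+\Pr\big[\Lambda(C(X),U)>B\big].
\end{equation}

We have $\ln\Lambda(C(X),U)=\sum_{i\text{ queried}}\iota_i$, where $\iota_i=\ln\big(P(X_i\mid U_i)/P(X_i)\big)$. Let $p=\Pr[X_i=1]$ and $p'=\Pr[Y_i=1]$, so that $\Pr[U_i=0]=(1-p)/(1-p')$. By~\eqref{eq:h},
\[
E\iota_i=h(p)-\frac{1-p}{1-p'}\,h(p')=(1-p)d_i .
\]
The variables $\iota_i-d_i(1-X_i)$ are therefore independent, centered and uniformly bounded. Added in the order of the queries, they form a martingale with variance $O(n)$. By assumption, $\sum_{i\text{ queried}}d_i(1-X_i)\le Rn$. Chebyshev's inequality now bounds the last term of~\eqref{eq:tv} by $O(n^{-1/3})$.
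\end{proof}

We next stack such layers. Put $\sigma(\gamma)=\phi^{-1}(\min\{\gamma,\phi(1)\})$. Fix weights $f_1,\dots,f_q>0$ and a nonincreasing function $\psi:[0,\infty)\to[0,\infty)$ with bounded support. The batch will consist of $q$ consecutive segments, and a job $i$ in segment $k$ has \emph{weight} $f(i)=f_k$.

In a run of a procedure, let $nF_i$ be the total weight of the genuine jobs scanned before job $i$ is handled. Define the \emph{charge} of a genuine job $i$ by
\[
v_i=\begin{cases}1&\text{if $i$ is scanned,}\\ \sigma\big(f(i)\psi(F_i)\big)&\text{if $i$ is released.}\end{cases}
\]

\begin{lemma}\label{lem:layers}
For every $\ep>0$ and all large $n$ there is a random label vector $X$ with the following properties.
\begin{enumerate}
\item[(i)] $X$ takes at most $\exp\big(n\int_0^\infty\psi+\ep n\big)$ values.
\item[(ii)] The number $G_k$ of genuine jobs in segment $k$ has $E|G_k-n/q|=o(n)$. Moreover, $M=\frac{n}{Kq}\sum_k\sigma(f_k\psi(0))+o(n)$.
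\item[(iii)] Uniformly over all procedures, $W\ge E\sum_{i\text{ genuine}}v_i-o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\theta>0$ with $2\theta\psi(0)<\ep$, and $m$ with $\psi(m\theta)=0$. Give segment $k$ exactly $\lceil\frac nq(1+\sigma(f_k\psi(0))/K)\rceil$ jobs. For $0\le\ell\le m$, let $Y^\ell$ have independent coordinates with suspicions
\[
s_{i,\ell}=\sigma\big(f(i)\psi(\ell\theta)\big).
\]
In particular $Y^m=0$. For $\ell\ge1$, the vector $Y^{\ell-1}$ has the law of $Y^\ell\vee U^\ell$ for an independent vector $U^\ell$ of independent bits. With $D_\ell=\psi((\ell-1)\theta)-\psi(\ell\theta)$ we have
\[
\phi(s_{i,\ell-1})-\phi(s_{i,\ell})\le f(i)D_\ell .
\]
Apply Lemma~\ref{lem:one} with $R_\ell=(\ell+1)\theta D_\ell$ to obtain $\tilde U^\ell$. Taking all these vectors independent, define
\[
X^\ell=\tilde U^1\vee\dots\vee\tilde U^\ell\vee Y^\ell,\qquad X=X^m .
\]
Property (i) follows from
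\[
\sum_{\ell=1}^mR_\ell=\theta\psi(0)+\theta\sum_{\ell=0}^{m-1}\psi(\ell\theta)\le2\theta\psi(0)+\int_0^\infty\psi .
\]

Call a tree \emph{$\ell$-light} if on each branch the coordinates answered $0$ have total weight at most $(\ell+1)\theta n$. Condition on $\tilde U^1,\dots,\tilde U^{\ell-1}$ and delete the queries to the coordinates that they cover. What remains of an $\ell$-light tree satisfies the hypothesis of Lemma~\ref{lem:one} for layer $\ell$. So $\ell$-light trees cannot distinguish $X^{\ell-1}$ from $X^\ell$. An $\ell$-light tree is also $\ell'$-light for $\ell'>\ell$, and the triangle inequality gives
\begin{equation}\label{eq:hybrid}
X^\ell\text{ and }X\text{ are indistinguishable by $(\ell+1)$-light trees.}
\end{equation}

Trees with two queries are $1$-light for large $n$. By~\eqref{eq:hybrid}, the pairwise marginals of $X$ are within $o(1)$ of those of $Y^0$. Hence $G_k$ has mean $n/q+o(n)$ and variance $o(n^2)$. This proves (ii).

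For (iii) we may assume that the procedure is deterministic. Fix a job $i$ and $0\le\ell<m$. Let $\mathcal E$ be the event that $i$ is released with $\ell\theta\le F_i<(\ell+1)\theta$. This event does not depend on the label of $i$. Under $X^\ell$, given the first $\ell$ layers, that label is independent of the others. It is either surely $1$ or has suspicion $s_{i,\ell}$. So under $X^\ell$,
\begin{equation}\label{eq:odds}
K\Pr[\mathcal E,\ i\text{ malicious}]\ge s_{i,\ell}\Pr[\mathcal E,\ i\text{ genuine}].
\end{equation}
Both events are decided by the following tree. It runs the procedure, and halts once $i$ has been scanned or the scanned genuine weight has reached $(\ell+1)\theta n$. If $i$ is released before that, it queries $i$ and halts. Its zeros have weight at most $(\ell+1)\theta n+\max_kf_k$, so it is $(\ell+1)$-light for large $n$.

By~\eqref{eq:hybrid}, inequality~\eqref{eq:odds} also holds under $X$, up to a uniform error $o(1)$. On $\mathcal E$ we have $s_{i,\ell}\ge v_i$. A released job with $F_i\ge m\theta$ has charge $0$. Summing over $i$ and $\ell$, and adding the scanned genuine jobs, proves (iii).
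\end{proof}

\subsection{The worst batch for an arbitrary order}

\begin{lemma}\label{lem:free}
Let $0<w<1$ and $\ep>0$. For all large $n$ there is a random label vector with at most $e^{(\Phi(w)+\ep)n}$ values, with $G=n+o(n)$ and $M=wn/K+o(n)$, on which every procedure has $W\ge(w-\ep)n$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:layers} with $q=1$ and $f_1=1$. Take $\psi(F)=\phi\big(\frac{w-F}{1-F}\big)$ for $F\le w$, and $\psi(F)=0$ for $F>w$. The map $F\mapsto\frac{w-F}{1-F}$ is a decreasing involution of $[0,w]$. By Fubini's theorem,
\[
\int_0^\infty\psi=\int_0^w\frac{w-s}{1-s}\,d\phi(s)=\Phi(w).
\]
Suppose that a run scans $Fn$ genuine jobs in all. If $F\ge w$, its total charge is at least $wn$. Otherwise $F_i\le F$ for all $i$, and the total charge is at least
\[
Fn+(G_1-Fn)\frac{w-F}{1-F}\ge wn-|G_1-n| .
\]
Properties (i)--(iii) now give the claim.
\end{proof}

\subsection{The worst batch for the arrival order}

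Against an in-order procedure the attacker can do better, by placing the most informative jobs at the end. By then little remains to be saved.

\begin{lemma}\label{lem:ord}
Let $0<w<1$ and $\ep>0$. There is a constant $\mu<1$ with $\mu\le2\phi(w)/\phi(1)$ for which the following holds. For all large $n$ there is a random label vector with at most $e^{(\Psi(w)+\ep)n}$ values, with $G=n+o(n)$ and $M=\mu n/K+o(n)$, on which every in-order procedure has $W\ge(w-\ep)n$.
\end{lemma}

\begin{proof}
Let $s_0\in(0,w)$ attain the supremum in~\eqref{eq:curves}, and put
\[
\delta=\frac{1-w}{1-s_0},\qquad\beta=\phi'(s_0),\qquad\Gamma=\phi(s_0)+\beta(1-s_0).
\]
The first-order condition at $s_0$ is $\beta(1-\delta)=\phi(s_0)\delta/(1-s_0)$. It gives $\Gamma=\beta(1-s_0)/\delta$, and therefore
\begin{equation}\label{eq:ident}
\phi(s_0)=\Gamma(1-\delta),\qquad\Psi(w)=\Gamma(1-\delta)^2,\qquad\Gamma\delta^2/\beta=1-w .
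\end{equation}
The concave function $\phi$ lies below its tangent at $s_0$, which means $\phi(s)\le\Gamma-\beta(1-s)$. Consequently
\begin{equation}\label{eq:tangent}
1-\sigma(\gamma)\le(\Gamma-\gamma)^+/\beta\qquad\text{for all }\gamma\ge0 .
\end{equation}

Take a large $q$ and put $y_k=1-k/q$. Use Lemma~\ref{lem:layers} with
\[
f_k=\frac1{\sqrt{y_{k-1}}},\qquad\psi(F)=\Gamma\,(1-\delta-F/2)^+ .
\]
By~\eqref{eq:ident}, $\int_0^\infty\psi=\Psi(w)$ and $\psi(0)=\phi(s_0)$. The weights satisfy
\begin{equation}\label{eq:weights}
f_k\le\sqrt q,\qquad\frac1q\sum_{k'\le k}f_{k'}\le2(1-\sqrt{y_k}),\qquad f_k\sqrt{y_k}\ge1-\frac1{q-k+1}.
\end{equation}
Let $\mu=\frac1q\sum_k\sigma(f_k\phi(s_0))$. All terms are at most $1$ and the first equals $s_0$, so $\mu<1$. Concavity of $\phi$ gives $\sigma(\gamma)\le\gamma/\phi(1)$, so $\mu\le2\phi(w)/\phi(1)$.

It remains to bound the charges. Put $\Delta=\sum_k|G_k/n-1/q|$, so that $E\Delta=o(1)$. Let $i$ be a released genuine job in segment $k$, and let $nz_i$ be the total weight of the released genuine jobs before it. Because the procedure is in-order, $n(F_i+z_i)$ is the weight of all genuine jobs before $i$. Hence
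\[
F_i+z_i\le2(1-\sqrt{y_k})+\sqrt q\,\Delta .
\]
Substituting this into $\psi$ and using~\eqref{eq:weights}, we get
\[
f_k\psi(F_i)\ge\Gamma\Big(1-\frac1{q-k+1}-f_k\Big(\delta-\frac{z_i}2\Big)-\frac{q\Delta}2\Big).
\]
By~\eqref{eq:tangent},
\[
1-v_i\le\frac\Gamma\beta\Big(f(i)\Big(\delta-\frac{z_i}2\Big)^++\frac1{q-k+1}+\frac{q\Delta}2\Big).
\]

Sum this over the released genuine jobs. From one such job to the next, $z_i$ grows by $f(i)/n$. The first terms in the bracket therefore add up to $n$ times a left Riemann sum, of mesh at most $\sqrt q/n$, for part of the integral $\int_0^\infty(\delta-z/2)^+dz=\delta^2$. Their sum is at most $n\delta^2+\sqrt q$, whichever jobs are released. The second terms have expected sum at most $n(1+\ln q)/q+o(n)$, and the third terms have expected sum $o(n)$. By~\eqref{eq:ident} and Lemma~\ref{lem:layers}(iii),
\[
W\ge n-(1-w)n-\frac\Gamma\beta\cdot\frac{1+\ln q}q\,n-o(n).
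\]
This is at least $(w-\ep)n$ when $q$, and then $n$, are large.
\end{proof}

\subsection{From batches to instability}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $w=\wf$ in case (a) and $w=\wo$ in case (b). Since $\co(\cS)$ is closed, we can choose $0<w'_c<w''_c<w_c$ with $a(w')\notin\co(\cS)$.

\emph{The attack.} For each class, apply Lemma~\ref{lem:free} or Lemma~\ref{lem:ord} with the value $w''_c$, a small $\ep$ and a large $n$. In case (b), ``procedure'' below means ``in-order procedure''. We obtain a block of labels with
\[
H/G<\eta_c,\qquad M/G<\kappa_c/\lambda_c,\qquad W/G>w'_c\ \text{ for every procedure},
\]
all with margins independent of $n$. The middle inequality follows from $w''_c<K_c\kappa_c/\lambda_c$ in case (a), and from $\mu<1\le K_c\kappa_c/\lambda_c$ in case (b).

Append $k$ surely malicious jobs, and one job that is independently malicious with probability $p$. The ratio $(M+k+p)/(G+1-p)$ takes every value above $M/G$, so we can make it exactly $\kappa_c/\lambda_c$. The new labels are independent of the old ones, so the least possible waste does not fall. The quantities $H$ and $G$ change by at most $1$, so the other two inequalities survive. From now on, $H$, $G$ and $M$ refer to the extended block.

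Concatenate independent copies of the block, starting at a uniformly random position of the first copy. The pairs (block, position) form a stationary irreducible finite Markov chain. The entropy per genuine job is $H/G$. So this is an $\eta$-attack with the prescribed rates.

\emph{Instability.} Fix a scheduler and a time $t$. Condition on the arrivals and the starting positions, and consider a whole block that has arrived by time $t$. Condition also on the scheduler's coins and on all labels outside this block. The block still has its original law.

In case (a), the scans made in the block by time $t$, followed by the release of all its other jobs, form a procedure. In case (b), the marks in the block form an in-order procedure. In both cases, a finished job has received at least the number of slots that this procedure requires for it. An unfinished job requires at most $L_c+1$ slots.

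Each whole block requires at least $L_cG+M+w'_cG$ slots on average. All but $O(1)$ of the jobs that have arrived lie in whole blocks. Let $V_j(t)$ be the number of slots given to type $j$ by time $t$. By~\eqref{eq:load},
\[
EV_j(t)\ge t\,a_j(w')-O(1)-\big(\max_cL_c+1\big)E[\#\text{unfinished jobs at time }t].
\]
We always have $V(t)/t\in\co(\cS)$, and this set is convex, closed and down-closed. If the scheduler were stable, letting $t\to\infty$ would give $a(w')\in\co(\cS)$, a contradiction.
\end{proof}

\section{Comparison of scanning strategies}\label{sec:compare}

In this section all classes are heavy. The strategy Scan-Opt of~\cite{AKWG} then wastes one slot per genuine job, while $\wf=\Phi^{-1}(\eta)$ and $\wo=\Psi^{-1}(\eta)$. By~\eqref{eq:load}, a saving in waste is divided by $L$ in the load, so it matters most for short jobs.

\begin{corollary}
Suppose that all classes are heavy and $0<\eta_c<\phi_c(1)$ for all $c$. After all rates are multiplied by a suitable common factor, there is an $\eta$-attack under which BatchMaxWork with suitable parameters is stable, but no in-order scheduler is.
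\end{corollary}

\begin{proof}
Since $\Psi<\Phi$ on $(0,1)$, we have $a_j(\wf)<a_j(\wo)$ for all $j$. Scaling the rates changes neither $\wf$ nor $\wo$. Scale them so that $a(\wo)$ lies just outside $\co(\cS)$, and apply Theorems~\ref{thm:stable}(a) and~\ref{thm:converse}(b).
\end{proof}

\textbf{Low entropy.} Fix $L$. As $s\to0$ we have $\phi(s)\sim\frac sK\ln\frac1s$. So, as $w\to0$,
\[
\Phi(w)\sim\int_0^w\phi\sim\frac{w^2}{2K}\ln\frac1w,\qquad
\Psi(w)\sim\max_s\,(w-s)\phi(s)\sim\frac{w^2}{4K}\ln\frac1w .
\]
Inverting these, we find that as $\eta\to0$,
\begin{equation}\label{eq:low}
\Phi^{-1}(\eta)\sim2\sqrt{\frac{K\eta}{\ln(1/\eta)}},\qquad
\Psi^{-1}(\eta)\sim2\sqrt2\sqrt{\frac{K\eta}{\ln(1/\eta)}} .
\end{equation}

\textbf{Nearly critical entropy.} As $x\to0$,
\begin{align*}
\phi(1)-\Phi(1-x)&=\int_0^1\min\Big\{1,\frac x{1-s}\Big\}\,d\phi(s)\sim\phi'(1)\,x\ln\frac1x,\\
\phi(1)-\Psi(1-x)&=\min_{x\le y\le1}\Big(\phi(1)-\phi(1-y)+\frac xy\phi(1-y)\Big)\sim2\sqrt{\phi(1)\phi'(1)x}.
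\end{align*}
For $\eta=\phi(1)-D$ and $D\to0$, the savings over Scan-Opt are therefore
\[
1-\wf\sim\frac D{\phi'(1)\ln(1/D)},\qquad1-\wo\sim\frac{D^2}{4\phi(1)\phi'(1)} .
\]
In this range almost all of the guaranteed saving requires reordering.

\textbf{Long jobs.} As $L\to\infty$, the ratio $\phi(s)/\phi(1)$ tends to $s$ uniformly on $[0,1]$. Keep $x=\eta/\phi(1)\in(0,1)$ fixed. In the limit, \eqref{eq:curves} becomes
\[
x=\wf+(1-\wf)\ln(1-\wf),\qquad\wo=2\sqrt x-x .
\]
Table~\ref{tab} lists some values of these formulas.

\begin{table}[h]
\centering
\caption{Worst-case waste per genuine job in a heavy class, as $L\to\infty$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\eta/\phi(1)$&0.01&0.1&0.5&0.9\\
\midrule
Scan-Opt of~\cite{AKWG}&1&1&1&1\\
Best in-order scheduler&0.190&0.532&0.914&0.997\\
Best scheduler&0.138&0.412&0.813&0.980\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions, Extensions and Open Problems}\label{sec:concl}

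The waste computed in~\cite{AKWG} remains the worst-case optimum for a class exactly when $\eta\ge\Phi(\min\{1,K\kappa/\lambda\})$. Below that entropy every attack allows less waste, and Greedy achieves the best guarantee.

\subsection{Apple tasting with a finite class}

For $K=1$, waste is the expected number of mistakes in apple tasting. A family $\mathcal H\subseteq\{0,1\}^T$ is known to the learner, and an oblivious adversary picks the label vector from it. Let $m^{\mathrm{ord}}_T(r)$ be the largest minimax waste of randomized in-order procedures, over all families with $|\mathcal H|\le e^{rT}$. Define $m^{\mathrm{free}}_T(r)$ in the same way for arbitrary procedures.

\begin{corollary}\label{cor:apple}
As $r\to0$, both the lower and the upper limit in $T$ of $m^{\mathrm{ord}}_T(r)/T$ are $(2\sqrt2+o(1))\sqrt{r/\ln(1/r)}$. For $m^{\mathrm{free}}_T(r)/T$ they are $(2+o(1))\sqrt{r/\ln(1/r)}$.
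\end{corollary}

\begin{proof}
By the minimax theorem, we may let the adversary announce a distribution on $\mathcal H$. Its entropy is at most $rT$, and we may assume $G>0$. Lemma~\ref{lem:upper} bounds the in-order waste by $G\Psi^{-1}(rT/G)$. This is at most $T\Psi^{-1}(r)$, because $\Psi^{-1}$ is concave and vanishes at $0$.

Conversely, take $w<\Psi^{-1}(r)$ and a small $\ep$ in Lemma~\ref{lem:ord}. Its vectors have length $T=(1+\mu)n+O(1)$ with $T\ge n$, there are at most $e^{rT}$ of them, and they force waste $(w-\ep)n$. Adding $O(1)$ constant coordinates covers every large $T$. Since $\mu\to0$ as $r\to0$, the claim follows from~\eqref{eq:low}. For arbitrary order, use $\Phi$ and Lemma~\ref{lem:free}.
\end{proof}

The constant $2\sqrt2$ is unchanged if the predictions of the hypotheses are fixed in advance but shown to the learner one trial at a time. This can only help the adversary. For the upper bound, let Sweep also condition on the predictions shown so far. Each label is a function of these and of the index of the true hypothesis. So~\eqref{eq:chain} holds with $H(X)$ replaced by the entropy of that index, which is at most $rT$.

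\subsection{Classes that are not heavy}

Theorem~\ref{thm:converse}(a) covers all rates, but part (b) does not. The attack of Lemma~\ref{lem:ord} may need more malicious jobs than a class with $K\kappa<\lambda$ contains. For such classes our theorems only place the worst-case in-order waste between $\wf$ and $\wo$. Its exact value is open.

\subsection{Unknown attacks and latency}

BatchMaxWork uses the law of the attack, and its batch size depends on how quickly the block entropies converge. We have not bounded the latency that batching adds, or the cost of learning the law from the scans. It would also be interesting to find the analogues of $\Phi$ and $\Psi$ when scans can fail.

\end{document}
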